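# Nearly Tight Small-Loss Regret Bounds for Adversarial Kernelized Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the $\tilde O(\sqrt{T\gamma_T})$ regret of adversarial kernelized bandits can be improved when losses are nonnegative and the best action has total loss at most $L$. Here $\gamma_T$ is the maximum information gain. Finite-armed bandits suggest the rate $\tilde O(\sqrt{L\gamma_T}+\gamma_T)$. We show that this rate is unattainable by a polynomial factor. For general kernels, the information gain must instead be evaluated at $T^2/L$ points.

For the $\nu$-Matérn kernel on $[0,1]^d$, we determine the minimax regret up to polylogarithmic factors for every $L$ when $d\le2$ or $\nu\le2$, and for $L\ge T^{(d+4)/(\nu+d+1)}$ otherwise. The latter rate contains the term $L^{\nu/(2\nu+d-2)}T^{(d-2)/(2\nu+d-2)}$, in which the dimension drops by exactly two.

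## 1 Introduction

In the adversarial kernelized bandit (KB) problem, a learner faces an arbitrary sequence of functions from a ball of a reproducing kernel Hilbert space (RKHS) and sees one value of each. Iwazaki [1] and Zhang et al. [2] obtained $\tilde O(\sqrt{T\gamma_T})$ regret. Iwazaki also proved that this is nearly optimal for the squared exponential and Matérn kernels. For these kernels, substantial improvement is therefore possible only on easier sequences, and [1, Sec. 6] proposes *first-order*, or *small-loss*, bounds as a direction.

This paper establishes the limits of such bounds. With finitely many arms, the horizon $T$ can be replaced by the loss $L$ of the best arm. With kernels this can fail, however large the Matérn smoothness is. The answer involves three rates, the last defined for $d\ge3$:

$$
\rho_0=1+T^{1-\frac\nu d},\qquad
\rho_1=L^{\frac{\nu+d}{2\nu+d}}+L^{\frac{2\nu}{2\nu+d}}T^{\frac{d-\nu}{2\nu+d}},\qquad
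\rho_2=L^{\frac{\nu}{2\nu+d-2}}T^{\frac{d-2}{2\nu+d-2}}.
$$

**Contributions.**

- In Sec. 3, we obtain regret $\tilde O(\sqrt{L\gamma_{T^2/L}}+\gamma_{T^2/L})$ for general kernels. For Matérn kernels we improve on this by estimating losses of different magnitudes at different spatial resolutions.
- In Sec. 4, we prove our main result, the lower bound $\tilde\Omega(\rho_0+\rho_1+\min\{\rho_2,L^{(d+1)/(d+4)}\})$. Its last term comes from a construction in which rare, smooth losses conceal frequent, rough ones.
- We deduce that $\tilde O(\sqrt{L\gamma_T}+\gamma_T)$ is unattainable for every Matérn kernel in dimension $d\ge11$, and that the leading term of our general bound has the best possible exponent.

**Table 1.** Minimax regret for the $\nu$-Matérn kernel, up to polylogarithmic factors.

| Kernel parameters | Loss of the best action | Regret | Source |
|---|---|---|---|
| $\nu>1$ | unrestricted | $T^{\frac{\nu+d}{2\nu+d}}$ | [1] |
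| $d\le2$ or $\nu\le2$ | every $L$ | $\rho_0+\rho_1$ | Corollary 4.2 |
| $d\ge3$ and $\nu>2$ | $L\ge T^{\frac{d+4}{\nu+d+1}}$ | $\rho_0+\rho_1+\rho_2$ | Corollary 4.2 |
| every $\nu,d$ | $L\le\rho_0$ | $\rho_0$ | Corollary 4.2 |

### 1.1 Related works

Adversarial KB was studied in [3, 4] before the nearly optimal bounds of [1, 2]. Stochastic lower bounds are due to Scarlett et al. [5] for particular kernels and to Ma and Scarlett [6] for general ones. None of these bounds depends on $L$, and we know of no earlier small-loss analysis of adversarial KB.

With $K$ arms, the small-loss regret is of order $\sqrt{KL}+K$ up to logarithms [7, 8, 9]. Linear bandits also admit bounds in which $T$ appears only in logarithms [10, 11].

In our lower bound, $\rho_0$ comes from the usual hidden bump of noise-free optimization [12], and $\rho_1$ is essentially a rescaling of the constructions in [1, 5]. The term $\rho_2$ needs a different mechanism. It uses a fact familiar from Breiman's lemma [13]: multiplying a variable by an independent Pareto variable of index one gives a tail determined by its mean.

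Our algorithms use the regularized estimator and bias correction of [1, 2], the freezing of unlikely actions [7, 8], and local polynomial approximation [14]. The freezing rule is related to outlier removal [15] and to log-determinant potentials for linear bandits [16].

## 2 Preliminaries

**Problem setting.** In round $t$, the environment chooses a loss $f_t:\mathcal X\to\mathbb R$. The learner chooses $x_t\in\mathcal X$ and observes $f_t(x_t)$ exactly. The environment may be adaptive, provided that $f_t$ and $x_t$ are conditionally independent given the past. This is the model of [1] with rewards $-f_t$.

**Assumption 2.1.** The known kernel satisfies $k(x,x)\le1$, and every $f_t$ belongs to $\mathcal F_+=\{f\in\mathcal H_k: f\ge0,\ \|f\|_k\le1\}$.

In particular, $0\le f_t\le1$. Define

$$
L(x)=\mathbb E\sum_{t=1}^Tf_t(x),\qquad \bar R_T=\mathbb E\sum_{t=1}^Tf_t(x_t)-\inf_xL(x).
$$

For $L\in[0,T]$, let $\mathcal R(T,L)$ be the minimax value of $\bar R_T$ under the promise $\inf_xL(x)\le L$. The learner knows $T$ and $L$.

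**Maximum information gain (MIG).** We write $\gamma_n=\sup_{x_1,\dots,x_n}\frac12\log\det(I+[k(x_i,x_j)]_{ij})$, rounding $n$ up when necessary.

**Matérn kernels.** Except in Theorem 3.2, $\mathcal X=[0,1]^d$ and $k$ is the $\nu$-Matérn kernel with $\nu>0$. We use two standard facts.

- $\mathcal H_k$ consists of the restrictions of functions in $H^{\nu+d/2}(\mathbb R^d)$, and $\|f\|_k$ is equivalent to the least Sobolev norm of an extension [17, Chap. 10].
- $\gamma_n=\tilde O(n^{d/(2\nu+d)})$; see [1, Sec. 2].

Constants $c,C>0$ depend only on $\nu$, $d$ and the lengthscale, and may change between lines. We take $T$ sufficiently large. Tildes hide powers of $\log T$, and all bounds are uniform in $L$.

## 3 Exponential-weight algorithms with freezing

Forced exploration has a cost proportional to $T$. Algorithm 1 avoids it by suspending the actions whose losses are hard to estimate.

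**Freezing rule.** Fix a finite action set $\mathcal Z$, feature maps $\psi_i$ with weights $w_i>0$, and parameters $\lambda,\Lambda>0$. For a distribution $P$ and a set $A\subset\mathcal Z$, put

$$
G_i=\lambda I+\sum_{x\in A}P(x)\psi_i(x)\psi_i(x)^\top,\qquad
\Phi(P,A)=\sum_iw_i\log\det(G_i/\lambda)+\Lambda P(A^c).
$$

> **Algorithm 1.** Let $P_1$ be uniform on $\mathcal Z$. For $t=1,\dots,T$:
> 1. Choose $A_t\in\arg\min_A\Phi(P_t,A)$.
> 2. Draw $x_t\sim P_t(\cdot\mid A_t)$ and observe $f_t(x_t)$.
> 3. Form an estimate $\hat f_t$ that vanishes outside $A_t$.
> 4. Set $P_{t+1}\propto P_t\exp(-\eta\hat f_t)$.

Within a round, we write

$$
\langle g\rangle=\sum_{x\in A}P(x)g(x),\qquad K_i(z,x)=\psi_i(z)^\top G_i^{-1}\psi_i(x),\qquad \tau(x)=\sum_iw_iK_i(x,x).
$$

**Lemma 3.1 (Freezing).** Suppose that $P$ has full support, $A$ minimizes $\Phi(P,\cdot)$, and $\Phi(P,\mathcal Z)\le\Gamma$. Then $\tau\le\Lambda$ on $A$, and $\langle\tau\rangle+\Lambda P(A^c)\le\Gamma$.

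**Regret upper bounds.** The estimators in Eqs. (4) and (9) give the following guarantees. The proofs are in Appendices A and B.

**Theorem 3.2 (General kernels).** Let $\mathcal X$ be finite and $1\le L\le T$. Put $\bar\gamma=(\gamma_{T^2/L}+\log T)\log(e|\mathcal X|)$. Then $\mathcal R(T,L)=O(\sqrt{L\bar\gamma}+\bar\gamma)$.

**Theorem 3.3 (Matérn kernels).** If $d\le2$ or $\nu\le2$, then $\mathcal R(T,L)=\tilde O(\rho_0+\rho_1)$. Otherwise,

$$
\mathcal R(T,L)=\tilde O\Big(\rho_0+\rho_1+\rho_2+T^{\frac{d-2}{\nu+d-2}}\Big).
$$

**Theorem 3.4 (Matérn kernels with very small losses).** For every $\nu$ and $d$, there is $c_\star\in(0,1)$ such that $\mathcal R(T,L)=\tilde O(\rho_0+L^{1-c_\star}\rho_0^{c_\star})$.

**Proof overview of Theorem 3.3.** We split each observation smoothly into dyadic magnitudes and estimate each piece on its own grid. A nonnegative function with bounded second derivatives needs distance of order $\sqrt s$ to rise from $s$ to $2s$. Hence the piece of magnitude $s$ stays smooth on cells of side $h\approx\sqrt s$. There are $h^{-d}$ such cells, and the piece has second moment at most $s$ times its mean. The resulting variance factor is $h^{2-d}$, which explains the exponent in $\rho_2$.

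## 4 Lower bounds

**Theorem 4.1 (Small-loss lower bounds).** For every $\nu$, $d$ and $L\in[0,T]$, we have $\mathcal R(T,L)=\Omega(\rho_0+\rho_1)$. If $d\ge3$, then also

$$
\mathcal R(T,L)=\Omega\Big(\frac{1}{\log T}\min\Big\{\rho_2,\ L^{\frac{d+1}{d+4}}\Big\}\Big).
$$

Both bounds hold for loss sequences fixed in advance.

The proof is in Appendix C. For $L>0$, the minimum equals $\rho_2$ exactly when $L\ge T^{(d+4)/(\nu+d+1)}$. In that range, $\rho_2\ge T^{(d-2)/(\nu+d-2)}$. Comparison with Theorems 3.3 and 3.4 gives the following rates.

**Corollary 4.2 (Minimax rates).**

1. If $d\le2$ or $\nu\le2$, then $\mathcal R(T,L)=\tilde\Theta(\rho_0+\rho_1)$ for every $L$.
2. If $d\ge3$, $\nu>2$ and $L\ge T^{(d+4)/(\nu+d+1)}$, then $\mathcal R(T,L)=\tilde\Theta(\rho_0+\rho_1+\rho_2)$.
3. If $L\le\rho_0$, then $\mathcal R(T,L)=\tilde\Theta(\rho_0)$.

For example, take $d=8$, $\nu=15$ and $L=\sqrt T$. The minimax regret is $\tilde\Theta(T^{3/8})$, whereas $\sqrt{L\gamma_T}+\gamma_T=\tilde O(T^{27/76})$ and $\rho_0+\rho_1=O(T^{23/76})$.

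**Corollary 4.3 (Limits of first-order improvements).**

1. The bound $\tilde O(\sqrt{L\gamma_T}+\gamma_T)$ fails polynomially if $2\nu<d$ or $\nu(d-4)>3d$. For $d\ge11$, this covers every $\nu$.
2. The bound $\tilde O(1+L^{(\nu+d)/(2\nu+d)})$, which replaces $T$ by $L$ in [1], holds if $d\le\min\{2,\nu\}$. It fails polynomially if $\nu<d$ or $\nu(d-2)>3d$. For $d\ge6$, this covers every $\nu$.
3. For every $a\in(0,1)$ and $\epsilon>0$, some Matérn kernel with $d/(2\nu+d)=a$ satisfies
$$\mathcal R(T,L)=\Omega\big(T^{-\epsilon}\min\{L,\sqrt{L\gamma_{T^2/L}}\}\big)\quad\text{for all }L\in[1,T].$$

*Proof.* In parts 1 and 2, the first failure condition follows by taking $L=0$. For the second, take $L=T^{(d+4)/(\nu+d+1)}$. Up to a logarithm, the lower bound is then $L^{(d+1)/(d+4)}=\sqrt{LT^{(d-2)/(\nu+d+1)}}$, and comparing exponents gives the conditions. The positive claim is Theorem 3.3.

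For part 3, write $\rho_2=\sqrt{L(T^2/L)^{a'}}$ with $a'=(d-2)/(2\nu+d-2)$. Set $\nu=d(1-a)/(2a)$ and take $d$ large. Then $a'\to a$ and $(d+1)/(d+4)\to1$. ∎

**Proof sketch of Theorem 4.1.** A dip of width $h$ can have depth only $O(h^\nu)$ in one round. To cause much regret, it must recur in many rounds, whose losses must then be small. Small losses provide little noise, so the dip would normally be easy to find.

We mix in rare, larger losses, each of which varies smoothly along one direction and nearly vanishes on a hyperplane. We slightly bias the hyperplanes' positions according to the dip's location. With Pareto amplitudes, this bias changes the observation's law through two rescaled copies of one profile, at magnitudes $L/T$ and $h^2$. The first copy cancels the dip's effect exactly. The learner can detect only the second, where the noise is much larger.

## 5 Discussions

**The remaining range.** For $d\ge3$, $\nu>2$ and $\rho_0<L<T^{(d+4)/(\nu+d+1)}$, our bounds need not match. Theorems 3.4 and 4.1 do show that a bound $\tilde O(1+L^b)$ with $b<1$ exists if and only if $\nu\ge d$. For $d\ge3$, it requires $b\ge(d+1)/(d+4)$, however large $\nu$ is. We have not determined the best $b$ in these dimensions.

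**Computation and tuning.** Algorithm 1 minimizes over subsets and uses a known bound $L$. Its purpose is to establish tightness, and we make no efficiency claim.

## 6 Conclusion

Small losses improve the regret of adversarial KB, but in general by less than in finite-dimensional problems. The complexity that governs general kernels is $\gamma_{T^2/L}$. For Matérn kernels with $d\ge3$ and $\nu>2$, nonnegativity saves two dimensions in this term, and our lower bound shows that no further saving is possible in the stated range.

## References

[1] S. Iwazaki. Nearly optimal algorithms for adversarial kernelized bandits. arXiv:2605.10299, 2026.

[2] Y.-J. Zhang, H. Qiu, J. Scarlett, and K. Jamieson. Near-optimal regret in adversarial kernel bandits. arXiv:2605.26585, 2026.

[3] N. Chatterji, A. Pacchiano, and P. Bartlett. Online learning with kernel losses. ICML, 2019.

[4] S. Takemori and M. Sato. Approximation theory based methods for RKHS bandits. ICML, 2021.

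[5] J. Scarlett, I. Bogunovic, and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. COLT, 2017.

[6] C. Ma and J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[7] C. Allenberg, P. Auer, L. Györfi, and G. Ottucsák. Hannan consistency in on-line learning in case of unbounded losses under partial monitoring. ALT, 2006.

[8] T. Lykouris, K. Sridharan, and É. Tardos. Small-loss bounds for online learning with partial information. COLT, 2018.

[9] S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. NeurIPS, 2016.

[10] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. NeurIPS, 2020.

[11] C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.

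[12] A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.

[13] L. Breiman. On some limit theorems similar to the arc-sin law. Theory Probab. Appl., 1965.

[14] Y. Liu, Y. Wang, and A. Singh. Smooth bandit optimization: generalization to Hölder space. AISTATS, 2021.

[15] J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci., 2004.

[16] J. Zimmert and T. Lattimore. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. COLT, 2022.

[17] H. Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

[18] N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.

[19] G. Glaeser. Racine carrée d'une fonction différentiable. Ann. Inst. Fourier, 1963.

## A Proofs of Lemma 3.1 and Theorems 3.2 and 3.3

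### A.1 Proof of Lemma 3.1

Removing $x$ from $A$ changes $\Phi$ by

$$
\sum_iw_i\log(1-P(x)K_i(x,x))+\Lambda P(x)\le P(x)(\Lambda-\tau(x)).
$$

Minimality gives $\tau(x)\le\Lambda$. Moreover, $\sum_{x\in A}P(x)K_i(x,x)=\operatorname{tr}(I-\lambda G_i^{-1})\le\log\det(G_i/\lambda)$. Hence $\langle\tau\rangle+\Lambda P(A^c)\le\Phi(P,A)\le\Gamma$. ∎

We always set $\Lambda=\Gamma/\kappa$ for a small $\kappa>0$, so $P(A)\ge1-\kappa$. The learner's conditional expected loss is $\langle f_t\rangle/P(A)$. We also use the standard exponential-weight inequality, valid when $\eta|\hat f_t|\le1$:

$$
\sum_t\big(\langle\hat f_t\rangle-\hat f_t(z)\big)\le\frac{\log|\mathcal Z|}{\eta}+\eta\sum_t\langle\hat f_t^2\rangle.\tag{1}
$$

### A.2 A bound for block models

A *block* $i$ consists of a cell $E_i\subset\mathcal Z$, a scale $s_i\in(0,1]$, functions $\phi_i,e_i:[0,1]\to[0,s_i]$, and features $\psi_i:\mathcal Z\to\mathbb R^{D_i}$. The features vanish outside $E_i$, and their first coordinate is $\mathbf 1_{E_i}$. For all $x\in\mathcal Z$ and $y\in[0,1]$, we require

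$$
\sum_{i:x\in E_i}\phi_i(y)=y,\qquad
\sum_{i:x\in E_i}\sqrt{D_i}\,e_i(y)\le\kappa y+\zeta,\qquad
\sum_{i:x\in E_i}\frac{\lambda}{s_i}\le\lambda'\le1.\tag{2}
$$

For every $f\in\mathcal F_+$ and every $i$, we also require some $\theta$ with $\|\theta\|_2\le1$ and

$$
\max_{E_i}|\phi_i\circ f-\theta^\top\psi_i|\le\min_{E_i}e_i\circ f.\tag{3}
$$

Use weights $w_i=s_i$, and put $Q_i=\lambda+P(A\cap E_i)$. After playing $x$ and observing $y$, set $\hat f=u-b$ on $A$, where

$$
\begin{aligned}
u(z)&=P(A)\sum_iK_i(z,x)\phi_i(y),\\
b(z)&=\sum_i\sqrt{K_i(z,z)}\Big(\frac{2P(A)\mathbf 1_{E_i}(x)e_i(y)}{\sqrt{Q_i}}+3\sqrt\lambda\Big).
\end{aligned}\tag{4}
$$

**Lemma A.1.** Suppose that $\Gamma\ge1$ bounds $\Phi(P,\mathcal Z)$ for every $P$, and that $\kappa$ is at most a small absolute constant. With $\eta=1/(12\Lambda)$, the expected regret against each $z\in\mathcal Z$ is

$$
O\big(\kappa L(z)+\Gamma\log(e|\mathcal Z|)/\kappa+T\zeta+T\sqrt{\lambda'\Gamma}\big).
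$$

*Proof.* In one-round calculations, we condition on the past and on $f=f_t$.

**Range.** Since $(G_i)_{11}=Q_i$, Cauchy–Schwarz gives $K_i(x,x)\ge1/Q_i$ on $E_i$. It also gives

$$
\sum_is_i\sqrt{K_i(z,z)K_i(x,x)}\le\Lambda,\qquad \sum_i\sqrt{\lambda K_i(z,z)}\le\sqrt{\lambda'\tau(z)}
$$

for $x,z\in A$. Thus $|u|\le\Lambda$ and $0\le b\le5\Lambda$.

**Bias.** Let $\epsilon_i\le1$ be the right side of (3). We have $\langle K_i(z,\cdot)^2\rangle\le K_i(z,z)$ and

$$
\langle K_i(z,\cdot)\,\theta^\top\psi_i\rangle=\theta^\top\psi_i(z)-\lambda\psi_i(z)^\top G_i^{-1}\theta.
$$

For $z\in A\cap E_i$, these imply

$$
\big|\langle K_i(z,\cdot)\,\phi_i\circ f\rangle-\phi_i(f(z))\big|\le\sqrt{K_i(z,z)}\big(2\epsilon_i\sqrt{Q_i}+\sqrt\lambda\big).
$$

The $i$-th term of $\mathbb Eb(z)$ is at least this large, because $(Q_i-\lambda)/\sqrt{Q_i}\ge\sqrt{Q_i}-\sqrt\lambda$. Therefore

$$
f-2\mathbb Eb\le\mathbb E\hat f\le f\quad\text{on }A.\tag{5}
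$$

The upper bound also holds outside $A$, since $f\ge0$. From $\sum_{z\in A}P(z)\sqrt{K_i(z,z)}\le\sqrt{Q_iD_i}$ and (2), we obtain

$$
\beta:=\mathbb E\langle b\rangle\le2\kappa\langle f\rangle+2\zeta+3\sqrt{\lambda'\Gamma}.\tag{6}
$$

**Second moment.** Cauchy–Schwarz with weights $\phi_i(y)$ gives $\langle u^2\rangle\le P(A)^2y\,\tau(x)$. With $v=\langle\tau f\rangle$, it follows that

$$
\mathbb E\langle\hat f^2\rangle\le2v+10\Lambda\beta.\tag{7}
$$

**Potential.** Let $\Phi_t=\Phi(P_t,A_t)\in[0,\Gamma]$. The function $\Phi(\cdot,A)$ is concave. Its gradient $g$ equals $\tau$ on $A$ and $\Lambda$ elsewhere, so $0\le g\le\Lambda$ and $\sum Pg\le\Gamma$.

Put $r=\hat f-\langle\hat f\rangle$, so that $\eta|r|\le1$. Jensen's inequality gives $P_{t+1}\le P_te^{-\eta r}\le P_t(1-\eta r+\eta^2r^2)$. Since $\Phi_{t+1}\le\Phi(P_{t+1},A_t)$,

$$
\Phi_{t+1}-\Phi_t\le-\eta\langle\tau\hat f\rangle+\eta\langle\hat f\rangle\sum Pg+\eta^2\Lambda\langle\hat f^2\rangle.
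$$

By (5) and (7), the conditional expectation of the right side is at most $-\frac56\eta v+\frac\kappa{12}\langle f\rangle+\frac14\beta$. Summing gives

$$
\eta\sum_t\mathbb Ev_t\le2\Gamma+\sum_t\mathbb E\big(\kappa\langle f_t\rangle+\beta_t\big).\tag{8}
$$

Let $\hat L$ be the learner's expected total loss. Equations (1), (5) and (7) give

$$
(1-\kappa)\hat L-L(z)\le12\Lambda\log|\mathcal Z|+\sum_t\mathbb E(2\eta v_t+3\beta_t).
$$

Substitute (8) and (6), and move the resulting $O(\kappa\hat L)$ term to the left. ∎

### A.3 Proof of Theorem 3.2

Let $\psi$ be a feature map of $k$ on $\mathcal Z=\mathcal X$, and let $N=\lceil T^2/L\rceil$. Use one block with features $(1,\psi)$, $s=1$, $\phi(y)=y$ and $e=0$. Take $\zeta=0$ and $\lambda=\lambda'=1/N$.

Let $V=I+\sum_{j\le N}\psi(x_j)\psi(x_j)^\top$, where the $x_j$ greedily maximize the posterior variance. These variances sum to at most $2\gamma_N/\log2$ [18], so $N\|\psi(x)\|^2_{V^{-1}}\le3\gamma_N$ for every $x$. For $\Sigma=\sum P\psi\psi^\top$, concavity gives

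$$
\log\det(I+N\Sigma)\le\log\det(V+N\Sigma)\le\log\det V+N\operatorname{tr}(V^{-1}\Sigma)\le5\gamma_N.
$$

By Fischer's determinant inequality, we may take $\Gamma=5\gamma_N+\log(1+N)$. Since $T\sqrt{\lambda\Gamma}\le\sqrt{L\Gamma}$, Lemma A.1 with $\kappa=\min\{c,\sqrt{\bar\gamma/L}\}$ proves the claim. ∎

### A.4 Proof of Theorem 3.3

We work in the coordinates of Lemma D.1 and continue to write $f$ for $f\circ\sigma$. Let $\mathcal Z$ be a grid of polynomial size whose discretization error is at most $1/T$ per round. Put $\alpha=\min\{\nu,2\}$, and fix $c/T\le\zeta\le\kappa\le c$.

**Magnitudes.** Let $s_j=2^{-j}$, and let $J$ be the largest index with $s_J\ge\max\{\zeta/\kappa,\zeta^{\alpha/\nu}\}$. Put $m=\lceil2\log_2T\rceil$.

Convolve $\mathbf 1_{(-\infty,3/4]}$ with $m+1$ centered uniform densities of width $1/(2m+2)$. This standard construction gives a nonincreasing $\chi\in C^m$ that equals one below $1/2$ and zero above $1$, with $|\chi^{(i)}|\le(Cm)^i$ for $i\le m$.

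Set $\chi_0=1$, $\chi_j(y)=\chi(y/s_j)$ for $1\le j\le J$, and $\chi_{J+1}=0$. Define $\phi_j(y)=y(\chi_j(y)-\chi_{j+1}(y))$. On $[0,1]$, these functions sum to $y$, take values in $[0,s_j]$, and vanish above $s_j$. For $j<J$, they also vanish on $[0,s_j/4]$. Finally,

$$
|\phi_j^{(i)}(y)|\le s_j(Cm/s_j)^i\qquad(|y|\le2s_j,\ 1\le i\le m).
$$

**Blocks.** Put $\epsilon_j=\kappa s_j$ for $j<J$, and $\epsilon_J=\zeta$. At level $j$, partition $\mathcal Z$ by cubes of side

$$
r_j\asymp\min\{s_j^{1/\alpha},\epsilon_j^{1/\nu}\}(\log T)^{-C_1}.
$$

On each cell, consider the polynomials of degree at most $m\lceil\nu\rceil$, with the supremum norm. Their dimension is less than some $D=O(m^d)$. Take an Auerbach basis: its elements have norm one, and each coefficient of a function is bounded by that function's norm.

The features are the constant one and these basis elements multiplied by $2\sqrt D$. Every such polynomial bounded by two then has a coefficient vector of norm at most one, and $\|\psi\|_2^2\le5D^2$.

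Let $\omega=1/((J+1)\sqrt D)$. A level-$j$ block uses $s_j$ and $\phi_j$, with $e(y)=\omega\min\{\kappa y,\epsilon_j\}$ for $j<J$ and $e=\omega\zeta$ for $j=J$. Take $\lambda=T^{-C}$ with $C$ large. Then (2) holds.

**Approximation.** If $\phi_j\circ f$ vanishes on a cell, (3) holds with $\theta=0$. Otherwise, $f$ takes a value $y_0\le s_j$ there, with $y_0\ge s_j/4$ if $j<J$. For any prescribed $C_2$, Lemma D.1 and a large enough $C_1$ give

$$
|f-y_0|\le s_j(\log T)^{-C_2},\qquad |f-p|\le\epsilon_j(\log T)^{-C_2}
$$

on the cell, for a polynomial $p$ of degree less than $\nu$. Let $\pi$ be the Taylor polynomial of $\phi_j$ at $y_0$ of degree $m-1$. For large $C_2$,

$$
|\phi_j\circ f-\pi\circ p|\le Cm|f-p|+s_j\big(Cm|p-y_0|/s_j\big)^m\le Cm|f-p|+T^{-2}\le\omega\epsilon_j/8.
$$

For $j<J$, we have $f\ge s_j/8$ throughout the cell. Thus $e\circ f\ge\omega\epsilon_j/8$ at every level, proving (3).

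**Tuning.** We may take $\Gamma=\tilde O(\sum_js_jr_j^{-d})$. A power of $s_j$ is largest at $j=0$ or $j=J$, so the definition of $J$ gives

$$
\Gamma=\tilde O\big(\kappa^{-d/\nu}+s_J\zeta^{-d/\nu}\big),\qquad s_J\le2(\zeta/\kappa+\zeta^{\alpha/\nu}).
$$

Our choice of $\lambda$ makes $T\sqrt{\lambda'\Gamma}\le1$. Let $R$ be the rate claimed in the theorem. We may assume $R\le T$. Choose $\zeta=cR/T$ and $\kappa=c\min\{1,R/L\}$. Lemma A.1 bounds the regret by

$$
\tilde O\big(R+\kappa^{-1-d/\nu}+\kappa^{-2}\zeta^{1-d/\nu}+\kappa^{-1}\zeta^{(\alpha-d)/\nu}\big).
$$

The second and third terms are $O(R)$ because $R\ge\rho_0+\rho_1$. If $\nu\le2$ or $d\le2$, one of them dominates the last term. Otherwise, the last term is $O(\max\{1,L/R\}(T/R)^{(d-2)/\nu})$. This is $O(R)$ because $R\ge\rho_2+T^{(d-2)/(\nu+d-2)}$. ∎

## B Proof of Theorem 3.4

Use the coordinates, grid and functions $\phi_j$ of Appendix A.4, now with $m=1$. Let $J$ be the first index with $s_J\le\zeta:=T^{-\nu/d}$. Each $\phi_j$ is $C$-Lipschitz, and $\phi_J\le\zeta$.

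Fix $\kappa\in[c/T,c]$. Set $\Gamma=(\log T)^3$, $\Lambda=\Gamma/\kappa$ and $\epsilon=\kappa/(C_4J\Lambda)$, where $C_4$ is a large constant.

**Estimator.** For each $j<J$, use $N_j=\tilde O((\epsilon s_j)^{-d/\nu})$ cubes on which every $f$ is within $\epsilon s_j$ of a polynomial of degree less than $\nu$. Give each cell $E$ the features constructed in Appendix A.4 for this degree, so $D=O(1)$.

Use the round-dependent weights $w_E=P(E)+1/N_j$, and set $\lambda=\min_j(\epsilon s_j)^2/N_j$. The weights sum to at most $2J$, so $\Phi(P,\mathcal Z)=O(\log^2T)\le\Gamma$.

By Lemma 3.1, the vectors $\sqrt{w_E}\,G_E^{-1/2}\psi_E(x)$, for $x\in A\cap E$, have norm at most $\sqrt\Lambda$. Split $A\cap E$ into at most $M=(C\sqrt\Lambda/\epsilon)^D$ groups on which these vectors have diameter at most $\epsilon$. For $z\in A$, define

$$
\hat f(z)=P(A)\sum_{j<J}\left[\frac{\phi_j(y)\mathbf 1_B(x)}{P(B)+\epsilon w_E/M}-\frac{C_3\Lambda}{w_E}\min\{s_j,\epsilon y\}\mathbf 1_E(x)\right],\tag{9}
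$$

where $E$ and $B$ are the level-$j$ cell and group containing $z$.

**Bias on one cell.** Let $S=\max_{A\cap E}f$. If $S\le s_j/4$, both $\phi_j\circ f$ and the first term of (9) vanish on $A\cap E$. Otherwise, $f$ is within $\epsilon s_j\le4\epsilon S$ of some $\theta^\top\psi_E$ with $\|\theta\|_2\le1$. Hence

$$
\theta^\top G_E\theta\le2S\langle f\mathbf 1_E\rangle+48\epsilon^2S^2w_E.\tag{10}
$$

The right side is at most $3S^2w_E$, so $f$ oscillates by at most $10\epsilon S$ on each group. Also, $S^2/4\le(\Lambda/w_E)\,\theta^\top G_E\theta$. Since $48\Lambda\epsilon^2\le1/8$, Eq. (10) implies

$$
w_ES\le16\Lambda\langle f\mathbf 1_E\rangle.\tag{11}
$$

Put $\mu=\min\{s_j,\epsilon S\}$. The oscillation of $\phi_j\circ f$ on a group is at most $C\mu$. Concavity and (11) give

$$
\langle\min\{s_j,\epsilon f\}\mathbf 1_E\rangle\ge(\mu/S)\langle f\mathbf 1_E\rangle\ge\mu w_E/(16\Lambda).
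$$

For large $C_3$, the subtracted term in (9) therefore covers the oscillation in expectation. Thus $\mathbb E\hat f\le f$.

After summing over $z\in A\cap E$ with weights $P(z)$, the enlarged denominator loses at most $\epsilon w_ES\le16\epsilon\Lambda\langle f\mathbf 1_E\rangle$. The subtracted term costs at most $C_3\epsilon\Lambda\langle f\mathbf 1_E\rangle$. For $C_4\ge16+C_3$, summing over cells and levels gives

$$
\mathbb E\langle\hat f\rangle\ge(1-\kappa)\langle f\rangle-\zeta,\qquad \mathbb E\langle|\hat f|\rangle\le2\langle f\rangle.
$$

**Regret.** For some constant $b>2$,

$$
|\hat f|\le V:=\sum_{j<J}s_jN_j(M/\epsilon+C_3\Lambda)=\tilde O(\kappa^{2-b}\rho_0).
$$

Take $\eta=\kappa/V$, so that $\eta\,\mathbb E\langle\hat f^2\rangle\le2\kappa\langle f\rangle$. Since $T\zeta\le\rho_0$, Eq. (1) gives regret $\tilde O(\kappa L+\kappa^{1-b}\rho_0)$. Choose $\kappa=c\min\{1,(\rho_0/L)^{1/b}\}$ and $c_\star=1/b$. ∎

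## C Proof of Theorem 4.1

For an integer $n\ge4$, put $h=1/n$, $\Xi=\{0,\dots,n-1\}^d$ and $Z=h\Xi$. For $z\in Z$, define

$$
b_z(x)=n^{-d}\sum_{\xi\in\Xi}\cos\big(2\pi\xi^\top(x-z)\big).
$$

Then $b_z(z)=1$. Parseval's identity on $(\mathbb Z/n\mathbb Z)^d$ gives

$$
\sum_{z\in Z}b_z(x)^2\le1\quad\text{for every }x.\tag{12}
$$

### C.1 Losses with a prescribed observation law

**Lemma C.1.** Let $U\ge1$ and $s>0$. Let $a\in C^\infty(\mathbb R)$ vanish outside $[1/2,U]$ and satisfy $|a^{(i)}(t)|\le C_it^{-2}$ there. Let $\bar F$ be the tail function of the probability density $wt^{-2}$ on $[1/2,U]$. For $0<\epsilon\le c$, there is a random function $g\ge0$ such that

$$
\mathbb P(g(x)>y)=\bar F(y/s)-\epsilon\,b_z(x)\,a(y/s).\tag{13}
$$

The density of $g(x)/s$ is at least $t^{-2}/4$ on $[1/2,U]$. Moreover,

$$
\|g\|_k\le Cs(U+\epsilon n^\nu),\qquad\mathbb E\|g\|_\infty\le Cs\log(2U).
$$

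The constants depend on $a$ only through finitely many $C_i$.

*Proof.* We have $w\in[1/2,1]$. For $|\beta|\le1$, the function $\bar F-\epsilon\beta a$ is a tail function with density $wt^{-2}+\epsilon\beta a'(t)\ge t^{-2}/4$. For $v\in(0,1)$, let $G_v(\beta)$ be the point where it equals $v$. Implicit differentiation gives

$$
G_v'=-\epsilon\,\frac{G_v^2\,a(G_v)}{w+\epsilon\beta\,G_v^2\,a'(G_v)}.
$$

The denominator is at least $1/4$. The functions $t^2a(t)$ and $t^2a'(t)$ are bounded, as are their derivatives of each fixed order. Induction therefore gives $|G_v^{(i)}|\le C\epsilon$ for $1\le i\le\lceil\nu+d/2\rceil$.

Draw $v$ uniformly and set $g=sG_v\circ b_z$. This gives (13), and Lemma D.2 gives the norm bound. Finally, $\|g\|_\infty\le s(G_v(0)+C\epsilon)$ and $\mathbb EG_v(0)=w\log(2U)$. ∎

### C.2 The terms $\rho_0$ and $\rho_1$

For $N\in\{1,T\}$, choose $2N$ disjoint cubes of side $r\asymp N^{-1/d}$. Inside a uniformly random one, place a rescaled smooth bump $\varphi\in[0,1]$ with maximum one. Its RKHS norm is $O(r^{-\nu})$. Use $f_t=cr^\nu(1-\varphi)\in\mathcal F_+$ in every round, so the best loss is zero.

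Until it hits the bump, the learner sees only the constant $cr^\nu$. It therefore misses the bump in the first $N$ rounds with probability at least $1/2$. The regret is $\Omega(N^{1-\nu/d})$, which proves $\mathcal R=\Omega(\rho_0)$. In particular, additive constants can be absorbed below.

If $L\le\rho_0$, then $\rho_1=O(\rho_0)$. Otherwise, set $N=L$ if $\nu\ge d$, and $N=T$ if $\nu<d$. Put

$$
s=L/N,\qquad n=\max\{4,\lceil(N/s^2)^{1/(2\nu+d)}\rceil\},\qquad\epsilon=c/(sn^\nu).
$$

Since $L^dN^{\nu-d}\ge1$, we have $\epsilon\le c$. Apply Lemma C.1 with $U=1$ and a fixed nonzero bump $a\ge0$. Let $f=c_0g$ with probability $N/T$, and $f=0$ otherwise.

For small $c_0$, we have $f\in\mathcal F_+$ and $\mathbb E\|f\|_\infty\le L/(2T)$. Let $Q$ be the observation law with $b_z(x)$ replaced by zero. Bounding KL by $\chi^2$, we may apply Lemma D.3 with $TI\le CN\epsilon^2\le n^d/32$ and

$$
T\Delta\asymp Ns\epsilon\asymp L^{\frac{2\nu}{2\nu+d}}N^{\frac{d-\nu}{2\nu+d}}\asymp\rho_1.
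$$

### C.3 The profile used for cancellation

Fix a smooth convex function $\Theta$ with $\Theta(v)=0$ for $v\le1$ and $\Theta(v)=v-3/2$ for $v\ge2$. Define

$$
q(u)=|1-(1-h)e^{2\pi\mathrm iu}|^2=h^2+4(1-h)\sin^2(\pi u)\in[h^2,4],
$$

and, for $t>0$,

$$
a(t)=n\int_0^1\Theta\Big(\frac{q(u)}{h^2t}\Big)\cos(2\pi nu)\,du.\tag{14}
$$

**Lemma C.2.** The function $a$ is smooth and vanishes outside $[1/2,4n^2]$. Uniformly in $n$, it satisfies $|a^{(i)}(t)|\le C_it^{-2}$ and $\int_0^\infty a(t)\,dt\ge1/2$.

*Proof.* Every affine function of $q$ is orthogonal to $\cos(2\pi nu)$. This gives $a(t)=0$ for $t\le1/2$. For $t\ge4n^2$, the integrand vanishes.

**Derivatives.** By the same orthogonality, we may replace $\Theta$ by $\Theta_0(v)=\Theta(v)-v+3/2$, which vanishes for $v\ge2$. With $\tilde q(v)=q(hv)/h^2$, we obtain

$$
t^ia^{(i)}(t)=\int_{-n/2}^{n/2}\Theta_i(\tilde q(v)/t)\cos(2\pi v)\,dv,
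$$

where each $\Theta_i$ is a fixed smooth function vanishing on $[2,\infty)$.

On the integration interval, $\tilde q\ge1+v^2$, $|\tilde q'|\le C\sqrt{\tilde q}$, and $|\tilde q^{(j)}|\le C_jh^{j-2}$ for $j\ge2$. Fix $t\in[1/2,4n^2]$, so $h\le2t^{-1/2}$. The set $\{\tilde q\le2t\}$ has length $O(\sqrt t)$. On this set, $|\partial_v^j(\tilde q/t)|\le C_jt^{-j/2}$ for $j\ge1$.

Integrate by parts five times. There are no boundary terms, by periodicity. This yields $|t^ia^{(i)}(t)|\le C_i\sqrt t\,t^{-5/2}$, which proves the derivative bounds.

**Integral.** For $w\ge1$,

$$
\int_{1/2}^\infty\Theta(w/t)\,dt=w\int_0^{2w}\Theta(v)v^{-2}\,dv=w\log w+c'w+3/4,
$$

where $c'$ is a real constant. Discarding affine functions of $q$ gives

$$
\int_0^\infty a(t)\,dt=n^3\int_0^1q(u)\log q(u)\cos(2\pi nu)\,du.
$$

Put $r=1-h$. Then $q=1+r^2-2r\cos(2\pi u)$ and $\log q=-\sum_{j\ne0}r^{|j|}e^{2\pi\mathrm iju}/|j|$. The integral on the right therefore equals

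$$
\frac{r^n}{n(n-1)}-\frac{r^{n+2}}{n(n+1)}\ge\frac{2r^n}{n^3}\ge\frac1{2n^3}.\qquad∎
$$

### C.4 The term $\rho_2$

**Parameters.** Let $d\ge3$. We may assume $L\ge1$. Choose

$$
n=\Big\lfloor\min\Big\{L^{\frac1{d+4}},\ (T^2/L)^{\frac1{2\nu+d-2}}\Big\}\Big\rfloor,\qquad s=L/T,\qquad R=\sqrt{Ln^{d-2}}.
$$

Then $R\asymp\min\{\rho_2,L^{(d+1)/(d+4)}\}$ and $R\le Tn^{-\nu}$.

If $n<4$, then $R=O(\sqrt L)=O(\rho_1)$. If $s>h^2$, then $R^2\le Lsn^d\le Ls(T/R)^{d/\nu}$, which gives $R\le\rho_1$. Appendix C.2 covers both cases. We may thus assume $n\ge4$ and $M:=h^2/s\ge1$.

For a small constant $c_1$, put $\delta=c_1(Lh^{d+4})^{-1/2}$. Then

$$
\delta\le c_1,\qquad s\delta h^3=c_1R/T\le h^\nu,\qquad Ts\delta^2h^4=c_1^2n^d.\tag{15}
$$

**Loss distribution.** Let $W(v)=\Theta(v)-M\Theta(v/M)$. Convexity gives $0\le W'\le1$. Moreover, $W=0$ below $1$, and $W=W_\infty:=\frac32(M-1)$ above $2M$. For each $z\in Z$, draw $g$ from the following mixture.

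1. With probability $1/2$, use Lemma C.1 with the profile (14), $U=4/s$ and $\epsilon=\delta h^3$. This is allowed because $U\ge4n^2$.
2. With probability $sW_\infty/2\le3h^2/4$, draw $\xi$ uniformly from $\Xi$. Given $\xi$, draw $\omega\in[0,1]$ with density $1-\delta\cos(2\pi(n\omega-\xi^\top z))$. Independently, draw $V$ with distribution function $W/W_\infty$. Set
$$g(x)=q(h\xi^\top x-\omega)/V.$$
3. Otherwise, set $g=0$.

All these functions are nonnegative. In case 1, Lemma C.1 and (15) give $\|g\|_k\le C$. In case 2, we have $V\ge1$ and $\|h\xi\|_\infty\le1$. Derivatives of every fixed order are therefore bounded, and again $\|g\|_k\le C$. Finally,

$$
\mathbb E\|g\|_\infty\le Cs\log(8/s)+2s\int_1^{2M}\frac{dv}v\le Cs\log T.\tag{16}
$$

**Exact cancellation.** Fix $x$ and $y>0$. Case 2 contributes

$$
\frac s2\,\mathbb E_\xi\int_0^1W\Big(\frac{q(u)}y\Big)\Big[1-\delta\cos\big(2\pi(\xi^\top(x-z)-nu)\big)\Big]du
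$$

to $\mathbb P(g(x)>y)$, where we substituted $u=h\xi^\top x-\omega$ and used periodicity. Expand the cosine. The sine term integrates to zero because $q$ is even. By (14) and $sM=h^2$, the contribution equals

$$
\frac s2\int_0^1W\Big(\frac{q(u)}y\Big)du-\frac{b_z(x)}2\Big[s\delta h\,a(y/h^2)-\delta h^3a(y/s)\Big].
$$

By (13), case 1 contributes $\frac12\bar F(y/s)-\frac12\delta h^3b_z(x)a(y/s)$. The terms containing $a(y/s)$ cancel. Hence

$$
\mathbb P(g(x)>y)=Q((y,\infty))-\tfrac12s\delta h\,b_z(x)\,a(y/h^2),\tag{17}
$$

where $Q$ is the observation law for $\delta=0$. It depends on neither $x$ nor $z$.

**Mean and information.** Integrating (17) and applying Lemma C.2 gives

$$
\mathbb Eg(x)=m_0-\Delta_0b_z(x),\qquad\Delta_0=\tfrac12s\delta h^3\int a\ge\frac{c_1R}{4T}.
$$

The difference between the law of $g(x)$ and $Q$ has density $s\delta\,b_z(x)\,a'(y/h^2)/(2h)$, supported on $[h^2/2,4]$. On this interval, case 1 alone contributes density at least $s/(8y^2)$ to the law of $g(x)$. Bounding KL by $\chi^2$ gives

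$$
\mathrm{KL}\big(Q\,\|\,\mathrm{law}(g(x))\big)\le2s\delta^2h^4\,b_z(x)^2\int t^2a'(t)^2\,dt\le Cs\delta^2h^4\,b_z(x)^2.
$$

Set $f=c_0g/\log T$, and rescale $Q$ accordingly. This leaves the divergence unchanged. For small $c_0$ and $c_1$, Eqs. (15) and (16) verify the conditions of Lemma D.3. We conclude that $\mathcal R(T,L)=\Omega(R/\log T)$. ∎

## D Helper lemmas

**Lemma D.1 (Local regularity).** Let $\sigma(u)=(\sin^2(\pi u_i/2))_{i\le d}$, which maps both $\mathbb R^d$ and $[0,1]^d$ onto $[0,1]^d$. For $f\in\mathcal F_+$, put $g=f\circ\sigma$. For radii in $[T^{-O(1)},1]$, measured in $\|\cdot\|_\infty$, the following hold with $H=O(\log T)$.

1. For fixed $\alpha\in(0,\nu]$, each Taylor polynomial of $g$ of degree $\lceil\alpha\rceil-1$ has error at most $Hr^\alpha$ within radius $r$.
2. Let $\alpha=\min\{\nu,2\}$. If $g(u)\le s\le1$ and $\varrho\le1$, then $|g-g(u)|\le3H\varrho^{\min\{\alpha,1\}}s$ within radius $\varrho s^{1/\alpha}$ of $u$.

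*Proof.* Extend $f$ to $\mathbb R^d$ with bounded Sobolev norm. By Cauchy–Schwarz, its Fourier transform satisfies $\int(1+|\xi|)^{\alpha-\epsilon}|\mathcal Ff(\xi)|\,d\xi\le C\epsilon^{-1/2}$. Thus $f$, and hence $g$, has $C^{\alpha-\epsilon}$ norm $O(\epsilon^{-1/2})$. Taking $\epsilon=1/\log T$ proves part 1.

Part 2 follows directly when $\alpha\le1$. For $\alpha>1$, we use the argument behind Glaeser's inequality [19]. Since $g\ge0$ on all of $\mathbb R^d$, part 1 at radius $s^{1/\alpha}$ gives $s^{1/\alpha}\|\nabla g(u)\|_1\le(1+H)s$. A second application, at radius $\varrho s^{1/\alpha}$, proves the claim. ∎

**Lemma D.2 (Composition with a peak).** Let $\ell=\lceil\nu+d/2\rceil$. If $G$ is smooth and $|G^{(i)}|\le\epsilon$ on $[-1,1]$ for $1\le i\le\ell$, then $\|G\circ b_z\|_k\le C(|G(0)|+\epsilon n^\nu)$.

*Proof.* Every derivative of $b_z$ of order $j\ge0$ has supremum norm at most $(2\pi n)^j$. Its $L^2([0,1]^d)$ norm is at most $(2\pi n)^jn^{-d/2}$.

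Put $F=G\circ b_z-G(0)$, so $|F|\le\epsilon|b_z|$. In each term of the chain rule, bound one derivative of $b_z$ in $L^2$ and the others uniformly. This gives $\|F\|_{H^j([0,1]^d)}\le C\epsilon n^{j-d/2}$ for $0\le j\le\ell$.

Multiply the periodic function $F$ by a fixed smooth cutoff equal to one on $\mathcal X$, and interpolate to order $\nu+d/2$. Constant functions belong to $\mathcal H_k$, which accounts for $G(0)$. ∎

**Lemma D.3 (From testing to regret).** Let $Q$ be a distribution on $[0,1]$. Suppose that for each $z\in Z$ there is a random $f\in\mathcal F_+$ satisfying, for all $x$,

$$
\mathbb Ef(x)=m_0-\Delta b_z(x),\qquad
\mathrm{KL}\big(Q\,\|\,\mathrm{law}(f(x))\big)\le Ib_z(x)^2,\qquad
\mathbb E\|f\|_\infty\le\frac L{2T}.
$$

If $\Delta>0$ and $TI\le n^d/32$, then every learner has expected regret at least $T\Delta/4-2$ on some fixed sequence with $\sum_t\|f_t\|_\infty\le L$.

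*Proof.* Draw the losses independently. Let $\mathbb P_z$ be the resulting law of the interaction, and let $\mathbb P_Q$ be its law under independent feedback from $Q$. By the chain rule and (12), the average of $\mathrm{KL}(\mathbb P_Q\|\mathbb P_z)$ over $z$ is at most $1/32$.

Put $Y_z=T^{-1}\sum_tb_z(x_t)\in[-1,1]$. By (12), the average of $\mathbb E_QY_z$ is at most $n^{-d/2}\le1/2$. Pinsker's inequality then bounds the average of $\mathbb E_zY_z$ by $3/4$. For some $z$, the expected regret against $z$ is therefore at least $T\Delta/4$.

Let $\Sigma=\sum_t\|f_t\|_\infty$. Its mean and variance are at most $L/2$. On $\{\Sigma>L\}$, we have $(\Sigma-\mathbb E\Sigma)^2\ge\Sigma L/4$, so $\mathbb E[\Sigma\mathbf 1\{\Sigma>L\}]\le2$. Regret never exceeds $\Sigma$. Thus the sequences with $\Sigma\le L$ contribute at least $T\Delta/4-2$ to the expected regret. If this quantity is positive, one of them attains it. Otherwise, the zero sequence suffices. ∎
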